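# Stable Exact Symmetry Needs Only Polylogarithmic Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

A *frame* makes a model exactly invariant under a group by averaging it over a few points of each orbit, chosen as a function of the input. Dym, Lawrence and Siegel built small frames that preserve continuity, and asked at what size a frame can also control Lipschitz constants. We answer this question for finite groups. Every finite group $G$ of orthogonal maps of $\mathbb R^d$ has a frame of size polynomial in $d$ and $\log|G|$ that multiplies Lipschitz constants by only $O(\log|G|)$, independently of $d$. Some such loss is necessary. For certain groups a bounded factor requires $\Omega(|G|)$ points, and every frame of polynomial size loses $\Omega(\sqrt{\log|G|})$. For permutations of $n$ points in the plane, a bounded factor requires $e^{\Omega(n)}$ points, while for rotations in a fixed dimension polynomially many suffice. The construction takes the sampling argument that Tahmasebi and Weber used for approximate symmetry and applies it at every scale of the orbit.

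## 1 Introduction

Averaging a model over a finite group $G$ makes it invariant, leaves invariant models unchanged, and never increases its Lipschitz constant. It also costs $|G|$ evaluations. Tahmasebi and Weber (2026) showed that this cost is unavoidable for exact symmetry when the averaging weights are fixed. They also showed that $O(\log|G|)$ random elements give approximate symmetry. Their key idea is that a small random sample concentrates well enough to satisfy exponentially many constraints at once.

Their model excludes weights that depend on the input. Such weights define *frames* (Puny et al., 2022), and with them one evaluation gives exact invariance: choose a representative of each orbit. The price is instability. Dym et al. (2024) proved that for the usual symmetries of point clouds no such choice is continuous, and they restored continuity with weighted frames of polynomial size. Continuity, however, gives no bound on the response to a perturbation of the input. They left the following question open:

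*Under what conditions, and at what size, can a frame keep Lipschitz constants under control?*

We approach it by changing what is sampled. In place of random group elements, we sample random rules for locating the orbit. Each rule depends only on the orbit, so every sample is exactly invariant. A single rule is unstable at some inputs, and concentration shows that an average of a few rules is stable at all of them.

Informally, the result is as follows.

> With a bounded loss in the Lipschitz constant, exact symmetry can require a number of evaluations linear in $|G|$. With a loss of $O(\log|G|)$, a number polynomial in $d$ and $\log|G|$ always suffices.

The contributions are:

- An upper bound for every finite orthogonal action. It holds on all of $\mathbb R^d$, including near inputs with nontrivial stabilizers.
- A lower bound showing that the loss must in general be a power of $\log|G|$.
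- An answer for the two families studied by Dym et al. Bounded loss at polynomial size is possible for rotations and impossible for permutations.

## 2 Related Work

Frames were introduced by Puny et al. (2022), and canonicalization is the case of size one (Kaba et al., 2023). Pozdnyakov and Ceriotti (2023) used weighted frames for rotations. Dym et al. (2024) developed the general theory of frames that preserve continuity. For clouds of distinct points, the least size of such a frame was recently related to the Schwarz genus of configuration spaces (arXiv:2612.29248, Appendix A). These size bounds concern continuity. We know of no earlier general Lipschitz bound for small frames, and of no earlier superpolynomial lower bound for weighted frames.

The sampling argument of Tahmasebi and Weber (2026) is related to the theorem of Alon and Roichman (1994). Our upper bound borrows several further tools:

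- Selection by a shared Poisson process comes from Li and El Gamal (2018).
- Multiscale consistent sampling appears in Charikar (2002) and Li and Anantharam (2019). Those schemes are stable in expectation for each pair of inputs, whereas a frame must be stable for all pairs at once.
- The sparse weights are of the entmax type (Peters et al., 2019).
- Charging scales to entropy is in the spirit of Fakcharoenphol et al. (2004), and the use of the local lemma on nets follows Gupta et al. (2003).

For the lower bounds, quotients by codes were used by Khot and Naor (2006) to obstruct embeddings. The permutation bound is a parallel repetition argument for a continuous odd-cycle game (Feige et al., 2007), with the tensorization step of Dinur and Steurer (2014).

## 3 Problem Statement

### 3.1 Preliminaries and Notation

Let $G$ be a closed subgroup of $O(d)$, and write $Gx$ for the orbit of $x$. Norms $|\cdot|$ are Euclidean, and Frobenius for matrices. We write $W_1$ for the Wasserstein-1 distance. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change from line to line.

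### 3.2 Frames and Frame Complexity

**Definition 1 (Frame).** A *frame* assigns to each $x\in\mathbb R^d$ a finitely supported probability measure $\nu_x$ on $Gx$, such that $\nu_{gx}=\nu_x$ for all $g\in G$. Its *size* is $\sup_x|\operatorname{supp}\nu_x|$. It acts on functions by
$$(\mathbb E_\nu f)(x)=\int f\,d\nu_x .$$

The function $\mathbb E_\nu f$ is exactly invariant, and it equals $f$ when $f$ is invariant. These are the weighted frames of Dym et al. (2024), with the weights recorded on the orbit rather than on the group.

**Definition 2 (Frame Complexity).** A frame is *$L$-stable* if $\operatorname{Lip}(\mathbb E_\nu f)\le L\operatorname{Lip}(f)$ for every $f:\mathbb R^d\to\mathbb R$. The *frame complexity* $\mathsf{FC}(G,L)$ is the least size of an $L$-stable frame.

### 3.3 Properties of Frame Complexity

By Kantorovich–Rubinstein duality, a frame is $L$-stable exactly when
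$$W_1(\nu_x,\nu_y)\le L|x-y|\qquad\text{for all }x,y.$$
In particular, stable frames preserve continuity. The invariant function $f(x)=|x|$ forces $L\ge1$, which we assume throughout. The complexity is non-increasing in $L$, and full averaging gives $\mathsf{FC}(G,1)\le|G|$.

## 4 Main Results

### 4.1 Finite Groups

**Theorem 3 (Small Stable Frames).** For every nontrivial finite group $G\le O(d)$,
$$\mathsf{FC}\big(G,\;C\log|G|\big)\le C\,(d+\log|G|)^{C}.$$

For the converse, let $\operatorname{sep}(x)=\min_{g\ne1}|gx-x|$.

**Theorem 4 (Bounded Loss Requires Linear Size).** Let $G\le O(d)$ be finite and nontrivial, and let $0<\beta\le1$. Suppose that a standard Gaussian vector $\xi$ satisfies $\operatorname{sep}(\xi)\ge2\beta\sqrt d$ with probability at least $1/2$. Then
$$\mathsf{FC}(G,L)\ge|G|\,e^{-CL^2/\beta^2}.$$
For all large $d$, the hypothesis holds with $\beta=1/3$ for a group of $2^{\lfloor d/100\rfloor}$ coordinate sign changes.

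For these groups, every frame of size at most $\sqrt{|G|}$ has $L\ge c\sqrt{\log|G|}$. So the loss in Theorem 3 is optimal up to the exponent of $\log|G|$.

> For the groups of Theorem 4, frame complexity is $\Theta(|G|)$ at every fixed $L$, and polylogarithmic in $|G|$ at $L=C\log|G|$.

### 4.2 Point Clouds

A cloud of $n$ points in $\mathbb R^D$ is a matrix in $\mathbb R^{D\times n}$. The group $S_n$ permutes its columns, and $O(D)$ acts on the left.

**Theorem 5 (Permutations).** For all $n,D\ge2$,
$$\mathsf{FC}(S_n,L)\ge\tfrac12\exp\big(cn/L^4\big).$$

Thus frames of size polynomial in $n$ have $L=\Omega((n/\log n)^{1/4})$. Theorem 3 gives $L=O(n\log n)$ at size polynomial in $nD$.

**Proposition 6 (Rotations).** For $G=O(D)$ or $SO(D)$, we have $\mathsf{FC}(G,\,6\cdot2^D)\le n^D$.

## 5 Proof Sketch

### 5.1 Proof Sketch for Theorem 3

We locate a point of the orbit through Gaussian observations at scales $1,\frac12,\frac14,\dots$. Each observation is selected from a Poisson process that does not depend on the input. When several candidates are nearly tied, the mass is shared among them.

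Sharing enlarges the support. However, an orbit has only $O(\log|G|)$ distinct dyadic distances. Far from those scales it consists of tight clusters, and branches within a cluster merge again. The support therefore stays polynomial.

Moving the input at unit speed changes the selection at scale $\sigma$ at expected rate $O(1/\sigma)$. A change displaces the final point by about the remaining uncertainty at that scale. These costs sum to $O(\log|G|)$, because an orbit has entropy at most $\log|G|$. Averaging polynomially many independent rules turns these expectations into bounds that hold at every input.

### 5.2 Proof Sketch for Theorems 4 and 5

For a frame of size $N$, the weight $x\mapsto\nu_x(\{x\})$ is supported on a set of Gaussian measure at most $N/|G|$. Isoperimetry forces this weight to have a large gradient. If orbits are well separated, moving weight between orbit points is expensive, which gives Theorem 4.

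Permutation orbits are not well separated. For them we arrange the points in antipodal pairs on $\lfloor n/2\rfloor$ circles and rotate each pair by about $h$. A short list of labelings must then change the order of about $hn$ pairs. Stability allows only about $L^2h^2n$ changes, and taking $h\approx L^{-2}$ gives Theorem 5.

## 6 Conclusion and Future Directions

Input-dependent weights reduce the cost of exact symmetry from $|G|$ to a polynomial in $d$ and $\log|G|$. The worst-case price in Lipschitz constant is a power of $\log|G|$.

We have not determined that power, which lies between $1/2$ and $1$, nor the exact exponent for permutations. Theorem 3 bounds the number of model evaluations and does not provide an efficient algorithm for the weights. Extending it to all compact groups also remains open.

## A Background for Proofs

Throughout, $\xi$ is a standard Gaussian vector and $\gamma_\sigma$ is the density of $\sigma\xi$.

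**(F1) Hoeffding's inequality.** An average of $M$ independent variables in $[0,b]$ exceeds its mean by $\eta$ with probability at most $\exp(-2M\eta^2/b^2)$.

**(F2) Local lemma** (Alon and Spencer, 2016). Consider finitely many events of probability at most $p$, each mutually independent of all but $k$ of the others. If $ep(k+1)\le1$, then with positive probability none occurs.

**(F3) I-MMSE** (Guo et al., 2005). For a finitely supported random vector $X$, the function $m(s)=\mathbb E\big|X-\mathbb E[X\mid\sqrt sX+\xi]\big|^2$ is non-increasing. Its integral over $(0,\infty)$ is twice the entropy of $X$.

**(F4) Poisson selection** (the mapping and marking theorems; Last and Penrose, 2017). Let $q>0$ be integrable on a ball $B$. Take a Poisson process of points $(y,t)\in B\times(0,\infty)$ with Lebesgue intensity, and order the points by $\tau=t/q(y)$. Then $\tau_1<\tau_2<\cdots$ is a Poisson process of rate $\int_Bq$. The locations $y_k$ are independent of it, and are i.i.d. with density proportional to $q$. The number $n$ of indices with $\tau_k\le e^a\tau_1$ satisfies $\mathbb P(n>k)=(1-e^{-a})^k$.

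**(F5) Gaussian isoperimetry** (Ledoux, 1996, with the coarea formula). If $\phi\ge0$ is Lipschitz and $\mathbb P(\phi(\xi)>0)\le a\le1/2$, then
$$\mathbb E|\nabla\phi(\xi)|\ge c\sqrt{\log(1/a)}\;\mathbb E\phi(\xi).$$

## B Proof of Theorem 3

Full averaging handles $d=1$, so let $d\ge2$. Put $\ell=\log|G|$ and $\sigma_j=2^{-j}$ for $j\ge0$. Set
$$Q=\lceil\max(d+\ell,Q_0)\rceil,\quad \varepsilon=Q^{-8},\quad \eta=Q^{-C_1},\quad \delta=Q^{-6C_1},\quad M=Q^{4C_1+2}.$$
The absolute integer $C_1\ge10$ comes from Lemma 10, and the absolute constant $Q_0$ is chosen last.

### B.1 The Scales of an Orbit

For $x,u,y\in\mathbb R^d$, define a posterior on $G$ and a transition density by
$$\rho_j(g\mid u)\propto e^{-|u-gx|^2/(2\sigma_j^2)},\qquad q_j(u,y)=\sum_g\rho_j(g\mid u)\,\gamma_{\sigma_{j+1}}(y-gx).$$
The dependence on $x$ is suppressed. The density $q_j$ depends only on the orbit of $x$.

Suppose $\operatorname{dist}(u,Gx)\le R\sigma_j$ with $R\ge Q$. Comparing with the nearest orbit point and using $|G|\le e^Q$ gives
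$$\rho_j\big(|u-gx|>t\sigma_j\mid u\big)\le e^{Q+(R^2-t^2)/2}\le e^{-t^2/4}\qquad(t\ge2R).\tag{B.1}$$

Draw $g$ uniformly from $G$, and then $h$ from $\rho_j(\cdot\mid gx+\sigma_j\xi)$. Define
$$a_j(x)=\Big\|\frac{|gx-hx|}{\sigma_j}\Big\|_{L^{3/2}},\qquad \theta_j(x)=\max_{z\in Gx\setminus\{x\}}\min\Big(\frac{|z-x|}{\sigma_j},\frac{\sigma_j}{|z-x|}\Big),$$
where an empty maximum is $0$.

**Lemma 7.** The nonzero distances within $Gx$ meet at most $3\log_2|G|$ of the intervals $(2^k,2^{k+1}]$. Moreover, $\sum_j\sqrt{\theta_j}\le C\ell$ and $\sum_ja_j\le C\ell$.

*Proof.* Let $V(r)$ be the number of orbit points within distance $r$ of a given orbit point. It does not depend on that point. If a distance lies in $(2^k,2^{k+1}]$, two disjoint balls show that $V(2^{k+2})\ge2V(2^{k-1})$. This can happen for at most $\log_2|G|$ values of $k$ in each residue class modulo $3$. Each occupied interval contributes a bounded geometric series to $\sum_j\sqrt{\theta_j}$.

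Let $J_j=\mathbb E|gx-hx|^2/\sigma_j^2$. In the notation of (F3), $J_j=2\cdot4^jm(4^j)$, so $\sum_jJ_j\le C\ell$. If $t\sigma_j$ is a distance in the orbit, then $t\le\theta_j$ or $t\ge1/\theta_j$. Hence $t^{3/2}\le\theta_j^{3/2}+\theta_j^{1/2}t^2$, and
$$a_j\le\theta_j+\theta_j^{1/3}J_j^{2/3}\le2\theta_j+J_j.\qquad\square$$

### B.2 The Random Rules

A *rule* is specified by Poisson processes $\Pi_1,\Pi_2,\dots$ on $\mathbb R^d\times(0,\infty)$ with Lebesgue intensity.

The *window* of a point $u$ at level $j$ is the ball of radius $10Q\sigma_j$ about $u$. Give each $(y,t)\in\Pi_{j+1}$ with $y$ in this window the score
$$\varphi_u(y)=\log q_j(u,y)-\log t .$$
Define
$$\kappa_j(u,y)=\Big(\frac{\varphi_u(y)-\lambda}{\varepsilon}\Big)_+^3,$$
where $\lambda$ is the unique number for which these weights sum to one. Only scores within $\varepsilon$ of the maximum receive weight.

Almost surely, only finitely many scores exceed any given number, locally uniformly in $x$. The implicit function theorem then shows that $\kappa_j$ is $C^2$ in $x$. For any directional derivative,
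$$\partial\kappa_j(u,y)=\frac3\varepsilon\,\kappa_j(u,y)^{2/3}\big(\partial\varphi_u(y)-\partial\lambda\big),\tag{B.2}$$
where $\partial\lambda$ is the average of $\partial\varphi_u$ with weights proportional to $\kappa_j^{2/3}$. Note that $\sum_y\kappa_j^{2/3}\ge1$.

Let $\mu_0$ be the point mass at the origin, and put
$$\mu_{j+1}(y)=\sum_u\mu_j(u)\kappa_j(u,y).$$
These probability measures depend only on the orbit of $x$. We use $M$ independent rules, and fix their processes one level at a time.

Let $\mathcal X_j$ be a maximal $\delta\sigma_j$-separated subset of the unit sphere for the distance $\operatorname{dist}(x,Gy)$. Give each $p\in\mathcal X_{j+1}$ a parent $p^-\in\mathcal X_j$ at distance at most $\delta\sigma_j$. For $p\in\mathcal X_j$ put
$$U(p)=\{x\in\mathbb R^d:\operatorname{dist}(x,Gp)<3\delta\sigma_j\}.$$
Then $U(p)\subset U(p^-)$, and $U_j=\bigcup_{p\in\mathcal X_j}U(p)$ contains the unit sphere.

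### B.3 Controlling the Support

For each rule we attach a finite set $S(p)$ to each $p\in\mathcal X_j$, and maintain the following property.

**(S)** We have $|S(p)|\le4Q^4$. For every $x\in U(p)$, the set $S(p)$ contains the support of $\mu_j$ and lies within $Q\sigma_j$ of $Gx$.

At level zero take $S(p)=\{0\}$. Now let $p\in\mathcal X_{j+1}$ and $S=S(p^-)$. Let $N_a(u)$ be the set of candidates whose score at $x=p$ is within $a$ of the maximum, and define
$$S(p)=\bigcup_{u\in S}N_{2\varepsilon}(u).$$
Let $S^*$ be a smallest subset of $S$ having a point within $3Q\sigma_j$ of every point of $S$. Call the rule *good at $p$* if the following hold.

1. Each $y\in N_{2\varepsilon}(u)$, for $u\in S$, satisfies $|y-u|\le3Q\sigma_j$ and $\operatorname{dist}(y,Gp)\le Q\sigma_{j+1}/2$.
2. $|S(p)|\le|S|+Q^2$.
3. If no distance in $Gp$ lies in $[4\delta\sigma_j,100Q\sigma_j]$, then $|S(p)|\le|S^*|+Q^2$.

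**Lemma 8.** Suppose the rule is good at every ancestor of $p$ of positive level. Then it is good at $p$ with probability at least $1-e^{-cQ^2}$ over $\Pi_{j+1}$, and in that case (S) holds at $p$.

*Proof.* By induction, (S) holds at all ancestors.

*Condition 1.* By (B.1) and the Gaussian tail bound, a sample from $q_j(u,\cdot)$ violates the two inequalities with probability at most $e^{-cQ^2}$. In particular the window has mass at least $1/2$. By (F4), $|N_{2\varepsilon}(u)|$ has mean at most $2$ and is independent of the sequence of locations. A union bound over $S$ applies.

*Condition 2.* We show that for any fixed $S'\subset S$,
$$\Big|\bigcup_{u\in S'}N_{4\varepsilon}(u)\Big|\le|S'|+Q^2\tag{B.3}$$
except with probability $e^{-cQ^2}$.

For each $u\in S'$ in turn, reveal the region $\{t\le\tau q_j(u,y)\}$ over its window. Increase $\tau$ until the region contains a point, and call the final value $\tau_u$. At most $|S'|$ points are revealed in total, and the process on the unrevealed region is still Poisson.

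Except with probability $4Q^4e^{-Q^2/2}$, all $\tau_u\le Q^2$. The remaining points counted in (B.3) then lie in a known unrevealed region of measure at most $(e^{4\varepsilon}-1)\sum_u\tau_u\le1$. That region contains $Q^2$ or more points with probability at most $1/(Q^2)!$. This proves (B.3), and $S'=S$ gives Condition 2.

*Condition 3.* Assume the gap and Condition 1. Let $u'\in S$ and $u\in S^*$ satisfy $|u-u'|\le3Q\sigma_j$, and let $z\in Gp$ be nearest to $u$.

By (B.1), both posteriors put mass at least $1-e^{-Q^2}$ within $4\delta\sigma_j$ of $z$. For $y$ in either window, all other orbit points are farther from $y$ than $z$ is. So both $q_j(u,y)$ and $q_j(u',y)$ equal $(1+O(Q\delta))\gamma_{\sigma_{j+1}}(y-z)$, and the two scores differ by at most $\varepsilon$.

By Condition 1, the set $N_{2\varepsilon}(u')$ and the best candidate for $u$ lie in both windows. Hence $N_{2\varepsilon}(u')\subset N_{4\varepsilon}(u)$. Now apply (B.3) to $S^*$.

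*Property (S), location.* The distance claim follows from Condition 1. For $u\in S$ and $y$ in its window, the argument for (B.1) also applies to the posterior of $g$ given both $u$ and $y$. It gives
$$\sigma_j|\nabla_x\log q_j|\le CQ,\qquad\sigma_j^2\|\nabla_x^2\log q_j\|\le CQ^2\qquad\text{on }U(p^-).\tag{B.4}$$
So scores on $U(p)$ differ from those at $p$ by at most $\varepsilon/2$. Therefore $\mu_{j+1}$ is supported in $S(p)$.

*Property (S), size.* Write $S_k$ for the set at the level-$k$ ancestor of $p$, with $S_{j+1}=S(p)$. Call $k$ *quiet* if no distance in $Gp$ lies in $[\delta\sigma_k,\sigma_k/\delta]$. By Lemma 7, at most $C\ell\log(1/\delta)\le Q^2$ levels are not quiet. Each of them adds at most $Q^2$ points, by Condition 2.

Consider a maximal run $k_1,\dots,k_2$ of quiet levels in $\{0,\dots,j\}$. The orbit $Gp$ splits into clusters of diameter below $\delta\sigma_{k_2}$, at mutual distances above $\sigma_{k_1}/\delta$. For $k$ in the run, each point of $S_k$ lies within $Q\sigma_k$ of exactly one cluster. By Condition 1 its successors lie near the same cluster. Thus $|S_k^*|\le|S_{k_1}|$ throughout the run.

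The orbit distances of the level-$(k+1)$ ancestor differ from those of $p$ by at most $3\delta\sigma_k$. So Condition 3 applies and gives $|S_{k+1}|\le|S_{k_1}|+Q^2$. An entire run therefore adds at most $Q^2$ points. There are at most $Q^2+1$ runs, and so
$$|S(p)|\le1+(2Q^2+1)Q^2\le4Q^4.\qquad\square$$

### B.4 The Cost of One Level

Fix a unit vector $v$. For an object with index $j$, a dot denotes $\sigma_j$ times its derivative in $x$ along $v$. Let $g,g'\sim\rho_j(\cdot\mid u)$ and $h\sim\rho_{j+1}(\cdot\mid y)$ be independent, and define
$$r_j(u)=\Big\|\frac{|gx-g'x|}{\sigma_j}\Big\|_{L^{3/2}},\quad s_j(u)=1+\Big\|\frac{\langle u-gx,gv\rangle}{\sigma_j}\Big\|_{L^3},\quad \Delta_j(u,y)=\frac{\mathbb E|gx-hx|}{\sigma_j}.$$
Put $E_j(u,y)=|\dot\mu_j(u)|\kappa_j(u,y)+\mu_j(u)|\dot\kappa_j(u,y)|$. The *statistics* of a rule are
$$Z_j=\sum_u\mu_js_j,\qquad\Lambda_j=\sum_u|\dot\mu_j|,\qquad Y_j=\sum_u(\mu_js_j+|\dot\mu_j|)\,r_j,$$
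$$B_j=\sum_{u,y}\mu_j(u)|\dot\kappa_j(u,y)|,\qquad T_j=\sum_{u,y}E_j(u,y)\Delta_j(u,y).$$
They are unchanged by $(x,v)\mapsto(gx,gv)$. The quantity $T_j$ will bound the contribution of level $j$ to the Lipschitz constant. Since $\sigma_{j+1}=\sigma_j/2$,
$$|\dot\mu_{j+1}(y)|\le\tfrac12\sum_uE_j(u,y),\qquad\Lambda_{j+1}\le\tfrac12(\Lambda_j+B_j).\tag{B.5}$$

**Lemma 9.** Let $x=p\in\mathcal X_{j+1}$, and assume (S) at $p^-$. Taking expectations over $\Pi_{j+1}$,
$$\mathbb EZ_{j+1}\le6,\qquad\mathbb EB_j\le CZ_j,$$
$$\mathbb EY_{j+1}\le C(Z_j+\Lambda_j)a_{j+1},\qquad\mathbb ET_j\le CY_j+C(Z_j+\Lambda_j)a_{j+1}.$$

*Proof.* Fix $u\in S(p^-)$ and take norms with respect to $y\sim q_j(u,\cdot)$. Write $y=g_0x+\sigma_{j+1}\xi$ with $g_0\sim\rho_j(\cdot\mid u)$.

The functions $r_{j+1}$ and $s_{j+1}$ are $G$-invariant in $y$. Their laws are therefore the same as if $g_0$ were uniform, and so is the law of $|g_0x-hx|$. With Jensen's and Minkowski's inequalities this gives
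$$\|r_{j+1}\|_{3/2}=a_{j+1},\qquad\|s_{j+1}\|_3\le3,\qquad\|\Delta_j(u,\cdot)\|_{3/2}\le r_j(u)+a_{j+1}.\tag{B.6}$$

Let $\alpha=\langle u-g_0x,g_0v\rangle/\sigma_j$. Differentiation gives
$$\psi(y):=\sigma_j\partial_v\log q_j(u,y)=\mathbb E\big[\alpha+2\langle\xi,g_0v\rangle\mid y\big]-\mathbb E\alpha ,$$
so $\|\psi\|_3\le3s_j(u)$.

Order the candidates as in (F4). Their weights depend only on the $\tau_k$, and the window has mass at least $1/2$. Hence, for any $H\ge0$,
$$\mathbb E\sum_y\kappa_j(u,y)H(y)\le2\|H\|_1.\tag{B.7}$$

Let $n=|N_{2\varepsilon}(u)|$. If $n=1$ then $\dot\kappa_j(u,\cdot)=0$. Otherwise (B.2) gives $|\dot\kappa_j(u,y_k)|\le(6/\varepsilon)\sum_{l\le n}|\psi(y_l)|$ for $k\le n$, and the other derivatives vanish. By (F4), $\mathbb E[n^2\mathbf 1_{n\ge2}]\le C\varepsilon$. Independence and Hölder's inequality now give
$$\mathbb E\sum_y|\dot\kappa_j(u,y)|H(y)\le Cs_j(u)\|H\|_{3/2}.\tag{B.8}$$

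For $Z_{j+1}$, use (B.7) with $H=s_{j+1}$. For $B_j$, use (B.8) with $H=1$. For $Y_{j+1}$, use (B.7) with $H=s_{j+1}r_{j+1}$, and then (B.5) with both estimates for $H=r_{j+1}$. For $T_j$, use both estimates with $H=\Delta_j(u,\cdot)$. Summing over $u$ and applying (B.6) and $Z_j\ge1$ proves the claims. $\square$

**Lemma 10.** There is an absolute constant $C_1$ with the following property. Suppose a rule is good at $p\in\mathcal X_{j+1}$ and at its ancestors of positive level. Then on $U(p)$ the statistics $Z_{j+1},B_j,Y_{j+1},T_j$ are at most $Q^{C_1}$, and $T_j\le Q^{C_1}\theta_j$. These four statistics, and also $a_j$ and $a_{j+1}$, change by at most $Q^{C_1}\delta^{1/3}=\eta$ when $x$ moves from $p$ by less than $3\delta\sigma_{j+1}$ and $v$ moves by at most $\delta$.

*Proof.* All exponents $O(1)$ below are absolute and do not depend on $\delta$ or $M$. Derivatives at level $k$ are taken in the variable $x/\sigma_k$.

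By (B.2), (B.4) and (S), the first two derivatives of each row $\kappa_k(u,\cdot)$ have $\ell^1$-norm $Q^{O(1)}$, for $k\le j$. Differentiate $\mu_{k+1}=\mu_k\kappa_k$. The matrix $\kappa_k$ is stochastic, and the change of scale multiplies first derivatives by $1/2$ and second derivatives by $1/4$. So the first two derivatives of $\mu_k$ also have $\ell^1$-norm $Q^{O(1)}$, uniformly in $k\le j+1$.

The functions $r_k^{3/2}$, $(s_k-1)^3$ and $\Delta_k$ are posterior averages. The derivative of such an average is the average of the derivative, plus a covariance with the derivative of the log-weights. By (B.1), these functions are bounded by $Q^{O(1)}$ and are $Q^{O(1)}$-Lipschitz in $(x/\sigma_k,v)$ at all points that occur. Taking roots gives Hölder continuity with exponent at least $1/3$.

The same reasoning applies to $a_k^{3/2}=\mathbb E\,r_k(x+\sigma_k\xi)^{3/2}$, using (B.1) with $R=Q+|\xi|$.

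Finally, every orbit distance $t\sigma_j$ satisfies $t\le\theta_j(1+t^2)$. By (B.1), $\Delta_j\le CQ^2\theta_j$ wherever $E_j\ne0$. This gives the bound $T_j\le Q^{O(1)}\theta_j$. $\square$

### B.5 Sampling the Rules

A bar denotes the average over the $M$ rules. Put $b_j(x)=a_j(x)+\eta+\mathbf 1_{j=0}$.

**Lemma 11.** The processes can be fixed so that every rule is good at every net point of positive level, and for all $j$, all $x\in U_j$ and all unit $v$,
$$\bar Z_j\le7,\qquad\bar\Lambda_j\le C,\qquad\bar Y_j\le Cb_j,\qquad\bar T_{j-1}\le C(b_{j-1}+b_j).$$
The last bound is omitted for $j=0$.

*Proof.* The case $j=0$ is immediate. Suppose the first $j$ processes of every rule have been fixed, and draw the next ones independently. Fix a $\delta$-net of unit vectors $v$, of size at most $(3/\delta)^d$.

For $p\in\mathcal X_{j+1}$, let $\mathcal B_p$ be the event that at least one of the following occurs:

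- some rule is not good at $p$;
- for some $v$ in the net, one of $\bar Z_{j+1},\bar B_j,\bar Y_{j+1},\bar T_j$ at $(p,v)$ exceeds its expectation by more than $\eta$.

Multiply each rule's statistic by the indicator that this rule is good at $p$. The resulting variables are independent, lie in $[0,Q^{C_1}]$, and have no larger expectation. By Lemma 8 and (F1),
$$\mathbb P(\mathcal B_p)\le Me^{-cQ^2}+4(3/\delta)^de^{-Q^2}\le e^{-c'Q^2}.$$

The event $\mathcal B_p$ depends only on Poisson points located within $11Q\sigma_j$ of $Gp$. These regions are disjoint for net points at distance more than $22Q\sigma_j$. By a volume argument, $\mathcal B_p$ is mutually independent of all but $(CQ/\delta)^d=e^{O(Q\log Q)}$ of the other events. For $Q_0$ large, (F2) provides a realization in which no $\mathcal B_p$ occurs.

Fix that realization. Lemmas 9 and 10 give the following bounds on all of $U_{j+1}$, in this order. First, $\bar Z_{j+1}\le6+2\eta\le7$. Second, $\bar Z_j\le7$ gives $\bar B_j\le C'$ for an absolute constant $C'$. Third, (B.5) preserves the bound $\bar\Lambda\le C'$. Fourth, $\bar Y_{j+1}\le Cb_{j+1}$, with a constant that does not involve $\bar Y_j$. Finally, $\bar T_j\le C(b_j+b_{j+1})$. No constant grows with $j$. $\square$

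### B.6 Passing to the Limit

Let $|x|=1$. Each step moves mass by at most $10Q\sigma_j$, so $\bar\mu_j$ converges in $W_1$ to a measure $\nu_x$. It depends only on the orbit of $x$. By (S), it is supported on $Gx$ and has at most $4Q^4M$ atoms. It remains to prove stability.

Let $f$ be smooth and $1$-Lipschitz, and define
$$f_j(u)=\sum_g\rho_j(g\mid u)f(gx),\qquad F_J(x)=\sum_u\bar\mu_J(u)f_J(u).$$
By (B.1), $|f_J(u)-f(u)|\le CQ\sigma_J$ on the support. Hence $F_J(x)\to\int f\,d\nu_x$.

The derivative $\partial_vF_J$ has two parts. For the first, the covariance formula and Hölder's inequality give $|\partial_vf_J(u)|\le1+r_J(u)s_J(u)$. This contributes at most $1+\bar Y_J$.

For the second part, consider one rule. The weights $\mu_j(u)\kappa_j(u,y)$ have marginals $\mu_j$ and $\mu_{j+1}$, so
$$\sum_y(\partial_v\mu_{j+1})f_{j+1}-\sum_u(\partial_v\mu_j)f_j=\sum_{u,y}\partial_v\big(\mu_j(u)\kappa_j(u,y)\big)\,\big(f_{j+1}(y)-f_j(u)\big).$$
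Since $|f_{j+1}(y)-f_j(u)|\le\sigma_j\Delta_j(u,y)$, the right side is at most $T_j$ in absolute value. As $\partial_v\mu_0=0$, telescoping gives
$$|\partial_vF_J|\le1+\bar Y_J+\sum_{j<J}\bar T_j .$$

We have $\min(\eta,Q^{C_1}\theta_j)\le\sqrt{\theta_j}$ by the choice of $\eta$. So Lemmas 10 and 11 together give
$$\bar T_j\le C\big(a_j+a_{j+1}+\sqrt{\theta_j}+\mathbf 1_{j=0}\big).$$
By Lemma 7, $|\partial_vF_J|\le C\ell$. Integrate along great circles and let $J\to\infty$. Smooth functions suffice in the duality for $W_1$, so $W_1(\nu_x,\nu_y)\le C\ell|x-y|$ on the unit sphere.

Extend the frame by letting $\nu_{tx}$ be the dilation of $\nu_x$ by $t\ge0$. For unit $x,y$ and $t\le t'$,
$$W_1(\nu_{tx},\nu_{t'y})\le C\ell\,t|x-y|+(t'-t)\le(C\ell+1)\,|tx-t'y|.$$
This proves Theorem 3. $\blacksquare$

## C Proof of Theorem 4

Let $\nu$ be an $L$-stable frame of size $N$. We may assume $N\le|G|/2$, since otherwise the bound holds for large $C$. Put $r=\beta\sqrt d$ and $w(x)=\nu_x(\{x\})$. When $\operatorname{sep}(x)>0$, the numbers $w(gx)$ sum to one and at most $N$ of them are nonzero.

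Let $\operatorname{sep}(x)>r$ and $|x-y|\le r/8$. Any assignment of values $\pm r/4$ to the balls of radius $r/8$ about the points $gx$ extends to a $1$-Lipschitz function. Stability therefore gives
$$\sum_g|w(gx)-w(gy)|\le4L|x-y|/r .$$
So $w$ is locally Lipschitz on $\{\operatorname{sep}>r\}$. At almost every such $x$ and for all $v$,
$$\sum_g|\langle\nabla w(gx),gv\rangle|\le4L|v|/r .$$
Averaging over Gaussian $v$ gives $\sum_g|\nabla w(gx)|\le6L/\beta$.

Let $\chi=\min\big(1,(\operatorname{sep}/r-1)_+\big)$, which is invariant and $(2/r)$-Lipschitz. The function $\phi=\chi w$ is Lipschitz on $\mathbb R^d$. Since the Gaussian measure is $G$-invariant,
$$\mathbb E\phi\ge\frac1{2|G|},\qquad\mathbb E|\nabla\phi|\le\frac{8L}{\beta|G|},\qquad\mathbb P(\phi>0)\le\frac N{|G|}.$$
By (F5), $L\ge c\beta\sqrt{\log(|G|/N)}$, which is the claimed bound.

For the example, the Gilbert–Varshamov bound gives a binary linear code of length $d$, dimension $\lfloor d/100\rfloor$ and minimum weight at least $d/4$. Let it act by sign changes. For a codeword $g$ of weight $k$, the variable $|g\xi-\xi|^2/4$ is chi-squared with $k$ degrees of freedom. It is below $k/2$ with probability at most $e^{-k/16}$. Hence
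$$\mathbb P\big(\operatorname{sep}(\xi)<\sqrt{d/2}\big)\le2^{d/100}e^{-d/64}\le\tfrac12$$
for large $d$. Since $\sqrt{1/2}>2/3$, the hypothesis holds with $\beta=1/3$. $\blacksquare$

## D Proof of Theorem 5

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Integrals and inner products on $\mathbb T$ use the measure $dz/\pi$, and $\mathbb E$ denotes the uniform average. For $w$ on $\mathbb T^m$, put
$$\bar w(z)=\sum_{e\in\{0,1\}^m}w(z+\pi e).$$
On $\mathbb T$, let $\tau$ be translation by $\pi$ and let $P_h$ be convolution with a Gaussian of variance $h^2$. Define $K=P_h\big(1+(1-h)\tau\big)$.

**Lemma 12.** There is an absolute $c_0\in(0,1)$ such that, for $0<h\le1/2$ and bounded measurable $w\ge0$,
$$\langle w,K^{\otimes m}w\rangle\le(1-c_0h^2)^m\,\mathbb E\bar w^2 .$$

*Proof.* First let $m=1$ and $\mathbb E\bar w^2=1$. Put $s=h/\sqrt2$ and $F=P_sw$. Then
$$\langle w,Kw\rangle=\mathbb E\bar F^2-h\int F\cdot\tau F,\qquad\mathbb E\bar F^2\le1 .$$
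Fix a small constant $c_1$. If $\mathbb E\bar F^2\le1-c_1h^2$, we are done.

Otherwise, expand $\bar w$ in a Fourier series and use $te^{-t}\le1-e^{-t}$. This gives
$$\mathbb E(\bar F')^2\le s^{-2}(1-\mathbb E\bar F^2)\le2c_1 .$$
For small $c_1$ it follows that $1/2\le\bar F\le2$ everywhere.

The continuous function $F-\tau F$ changes sign under $\tau$. So there is $z_0$ with $F(z_0)=F(z_0+\pi)\ge1/4$. Since $F$ is a Gaussian smoothing of a nonnegative function, $\log F(z)+z^2/(2s^2)$ is convex on $\mathbb R$. Therefore
$$F(z+t)F(z-t)\ge e^{-t^2/s^2}F(z)^2 .$$
Together with $F\le2$, this gives $F\ge1/(32e)$ within distance $s$ of both $z_0$ and $z_0+\pi$. Hence $\int F\cdot\tau F\ge ch$, which proves the case $m=1$.

For general $m$, write $K=A^2$ with $A=P_s(\alpha+\beta\tau)$. Here $\alpha,\beta\ge0$ satisfy $\alpha^2+\beta^2=1$ and $2\alpha\beta=1-h$. The operator $A$ is self-adjoint and preserves nonnegativity. Apply the case $m=1$ in the first variable to $(I\otimes A^{\otimes(m-1)})w$, and integrate over the other variables:
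$$\|A^{\otimes m}w\|^2\le(1-c_0h^2)\,\mathbb E_{z_1}\big\|A^{\otimes(m-1)}\big(w(z_1,\cdot)+w(z_1+\pi,\cdot)\big)\big\|^2 .$$
Induction completes the proof. $\square$

*Proof of Theorem 5.* Let $\nu$ be an $L$-stable frame of size $N$, and put $m=\lfloor n/2\rfloor$. Identify a plane in $\mathbb R^D$ with $\mathbb C$. For $z\in\mathbb T^m$, let $X(z)$ be the cloud of points $10k\pm e^{iz_k}$ for $1\le k\le m$, with one more point at $0$ if $n$ is odd. Its orbit depends only on $z$ modulo $\pi$, and the map $X$ is $\sqrt2$-Lipschitz.

For a labeled cloud $Z$ in one of these orbits, let $\Psi(Z)\in\mathbb T^m$ record the angle of the lower-labeled point on each circle. Then
$$\sum_k\big|e^{i\Psi_k(Z)}-e^{i\Psi_k(Z')}\big|^2\le|Z-Z'|^2 .\tag{D.1}$$
To see this, consider the two labels on circle $k$ in $Z$. If both stay on that circle in $Z'$, the $k$th term is the squared displacement of the lower one. Otherwise one of them moves by at least $8$.

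Let $w(z)$ be the indicator that $z\in\Psi(\operatorname{supp}\nu_{X(z)})$. It is measurable because $\nu$ is continuous, and $\bar w\le N$. For uniform $x\in\mathbb T^m$ and Gaussian $\xi\in\mathbb R^m$,
$$\langle w,K^{\otimes m}w\rangle=\mathbb E\sum_{z\equiv x\ (\mathrm{mod}\ \pi)}\ \sum_{e\in\{0,1\}^m}w(z)\,w(z+h\xi+\pi e)\,(1-h)^{\operatorname{wt}(e)},$$
where $\operatorname{wt}$ is the Hamming weight.

With probability at least $3/4$ we have $|\xi|\le2\sqrt m$. Stability then provides atoms of $\nu_{X(x)}$ and $\nu_{X(x+h\xi)}$ at distance at most $3Lh\sqrt m$. Their images under $\Psi$ have the form $z$ and $z+h\xi+\pi e$. By (D.1) and the triangle inequality, $2\sqrt{\operatorname{wt}(e)}\le5Lh\sqrt m$, so $\operatorname{wt}(e)\le7L^2h^2m$.

Using $1-h\ge e^{-2h}$ and Lemma 12, we obtain
$$\tfrac34\,e^{-14L^2h^3m}\le N^2e^{-c_0h^2m}.$$
Take $h=c_0/(28L^2)$. Then $N^2\ge\frac34e^{c_0h^2m/2}$, which gives $N\ge\frac12e^{cn/L^4}$. $\blacksquare$

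## E Proof of Proposition 6

We use Gram–Schmidt frames, as in Dym et al. (2024), with the adaptive sampling weights of Deshpande and Vempala (2006). We induct on $D$, writing $L_D$ for the stability constant. The base cases are the trivial groups $O(0)$ and $SO(1)$, with constants $0$ and $1$.

Let $X$ have columns $x_i$, and put $w_i=|x_i|^2/|X|^2$. For $x_i\neq0$, choose $R_i\in G$ sending $e_i=x_i/|x_i|$ to the first basis vector. Let $\nu^i_X$ keep the first row of $R_iX$ and apply the frame for dimension $D-1$ to the other rows. This does not depend on the choice of $R_i$. Then $\nu_X=\sum_iw_i\nu_X^i$, with $\nu_0$ the point mass at $0$, is a frame of size at most $n^D$.

Move $X$ along a segment with velocity $V$, whose columns are $v_i$. Where $x_i\ne0$ we have $|e_i'|\le|v_i|/|x_i|$. We may choose $R_i$ to solve $R_i'=-R_i(e_i'e_i^\top-e_ie_i'^\top)$, so that $\|R_i'\|_{\mathrm{op}}=|e_i'|$. By Cauchy–Schwarz,
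$$\sum_iw_i\,|(R_iX)'|\le|V|+\sum_i\frac{|x_i||v_i|}{|X|}\le2|V|,\qquad\sum_i|w_i'|\le\frac{4|V|}{|X|}.$$

Each $\nu^i_X$ is a $(1+L_{D-1})$-Lipschitz function of $R_iX$, and all atoms have norm $|X|$. So the $W_1$-speed of $\nu_X$ is at most $\big(2(1+L_{D-1})+4\big)|V|$. A column vanishes either along the whole segment or at no more than one time, and $\nu_X$ is continuous at such times. Hence $L_D\le2L_{D-1}+6$, which gives $L_D\le6\cdot2^D$. $\blacksquare$
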